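\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Unconstrained Gradient-Variation Regret\\ via Shrinkage: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Jacobsen, Cesa-Bianchi and Zhao (2026) proved that, for $L$-smooth convex losses on $\R^d$, a closed-form algorithm can attain regret $\widetilde O(\norm u\sqrt{V_T(u)}+(L+1)\norm u^2+G^4)$ while knowing neither the comparator $u$, the gradient bound $G$, nor $L$. Here $V_T(u)$ is the gradient variation at $u$. We give a short, self-contained proof of this theorem. The algorithm multiplies the iterate of constant-step optimistic gradient descent by an explicit scalar. The analysis rests on one Taylor expansion of a potential with bounded curvature and imports no regret bound. It recovers every logarithmic factor of the original statement and lowers $G^4$ to $G^2$, which answers a question left open in that paper.
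\end{abstract}

\section{Introduction}

Online convex optimization describes a learner who must act before seeing its loss \citep{cbl06}. In each round $t=1,\dots,T$ the learner commits to a point $w_t\in\R^d$. A convex function $f_t:\R^d\to\R$ is then fixed, and the learner pays $f_t(w_t)$ and sees $g_t=\nabla f_t(w_t)$. It aims for small \emph{regret}
\[
\Reg_T(u)\triangleq\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big)
\]
against all comparators $u\in\R^d$ at once.

\subsection{Adapting to Gradient Variation}

The worst-case rate $\sqrt T$ can be beaten when the losses are smooth and change slowly. \citet{chiang12} showed this on bounded domains, replacing $T$ by the total squared change between consecutive gradient maps. Such bounds were later obtained for dynamic regret \citep{zhao20}, for losses of unknown curvature \citep{yan24}, and for environments that mix stochastic and adversarial behavior \citep{sachs22}. \citet{yu26} recently unified the first two of these on bounded domains. On the whole space, \citet{zhao26} measure the change at the comparator alone:
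\[
V_T(u)\triangleq\sum_{t=2}^T\norm{\nabla f_t(u)-\nabla f_{t-1}(u)}^2 .
\]

\subsection{Fully-adaptive Online Learning}

An algorithm is \emph{fully-adaptive} if it needs neither $\norm u$ nor a bound $G\ge\max_t\norm{g_t}$. The methods of \citet{cutkosky19a} and \citet{mhammedi20} pay for this with a term of order $G\norm u^3$, and \citet{cm24} showed that one can pay $\norm u^2+G^2$ instead. A recent construction of \citet{gko26} handles linearized regret with unknown $G$ by lifting the problem to a cone.

For gradient variation, \citet{wang25} gave a fully-adaptive bound whose leading term is quadratic in $\norm u$. \citet{zhao26} reached the leading term $\norm u\sqrt{V_T(u)}$ in two ways. Their Section~3.1 adds a quadratic to the regularizer of \citet{jc22} and invokes the stability lemma for that regularizer; the update needs a line search. Their main theorem, in Section~3.2, has a closed-form update. It joins two copies of the algorithm of \citet{cm24} through a refinement of a reduction of \citet{cutkosky19b}. Each copy is in turn built from a reduction to one dimension, gradient clipping, an epigraph reformulation, a constraint-set reduction and a parameter-free base learner. This route costs a term $G^4$, whose removal they leave open. We therefore ask:
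\begin{center}
\emph{Does the closed-form guarantee have a direct proof, and can that proof avoid $G^4$?}
\end{center}

\subsection{Our Contributions}

We answer both parts positively. Table~\ref{tab:results} compares the guarantees.

\begin{table}[t]
\centering
\caption{Fully-adaptive guarantees, with tuning parameters $\epsilon=\gamma=1$ and $G\ge1$. The last column names the parameter-free analysis that the proof imports.}
\label{tab:results}
\smallskip
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\toprule
Reference & Regret in $\widetilde O(\cdot)$-notation & Cost per round & Imports\\
\midrule
\citet[Section 3.1]{zhao26} & $\norm u\sqrt{V_T(u)}+(L+1)\norm u^2+G^2$ & $O(d+\log T)$, line search & \citet{jc22}\\
\citet[Section 3.2]{zhao26} & $\norm u\sqrt{V_T(u)}+(L+1)\norm u^2+G^4$ & $O(d)$, closed form & \citet{cm24}\\
Theorem~\ref{thm:main} & $\norm u\sqrt{V_T(u)}+(L+1)\norm u^2+G^2$ & $O(d)$, closed form & none\\
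\bottomrule
\end{tabular}}
\end{table}

\paragraph{A direct proof.} We play the gradient of one explicit convex potential, which grows like $\exp(\norm x^2/v)$ near the origin and quadratically far from it. Convexity handles the optimistic hints. In an ordinary round, the increase of $v$ pays for the second-order Taylor term. In a round with an unexpectedly large error, it is enough that the Hessian is at most $3I$. There is no clipping, no auxiliary learner and no equation to solve.

\paragraph{Relation to earlier ideas.} Potentials of the form $\exp(\norm x^2/v)$, and the passage from a potential to regret by duality, are standard \citep{chaudhuri09,mo14}. So is balancing curvature against the derivative in $v$, as in the backward heat equation \citep{zhang22}. Truncating a weight of this form recalls \citet{kp11}. The idea that a quadratic regularizer can pay for increases in the observed gradient scale is the virtual clipping of \citet{zhao26}, and our Hessian bound is its dual form. The running maximum follows \citet{cutkosky19a}, and the weights of order $1/(b\log^2b)$ follow \citet{jc22} and \citet{cm24}. Both lemmas of Section~\ref{sec:warmup} are known, and we reprove them in a few lines. What is new is the potential in Eq.~\eqref{eq:potential} and its analysis.

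\paragraph{Notations.} Norms are Euclidean and logarithms are natural. We write $\log_+y=\max\{1,\log y\}$, with $\log_+0=1$. A function is $L$-smooth if its gradient is $L$-Lipschitz on $\R^d$, where $L>0$. The symbol $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithms.

\paragraph{Organization.} Section~\ref{sec:warmup} reduces the problem to the choice of a potential. Section~\ref{sec:main} makes this choice and states the main theorem. Section~\ref{sec:applications} records some consequences, and Section~\ref{sec:conclusion} concludes. The appendix contains the complete proofs.

\section{Warm Up: Gradient-Variation Bounds via Convex Potentials}
\label{sec:warmup}

An \emph{optimistic} learner is given a hint $h_t$ for $g_t$ before it chooses $w_t$ \citep{chiang12,rs13}. Throughout, we write
\[
\Delta_t=g_t-h_t,\qquad S=\sum_{t=1}^T\norm{\Delta_t}^2,\qquad \theta_t=-\sum_{s<t}g_s,\qquad x_t=\theta_t-h_t .
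\]

\subsection{From Optimism to Gradient Variation}

It suffices to bound the linearized regret in terms of $S$. The next lemma is the static case of \citet[Theorem~1]{zhao26}, up to constants; the idea is due to \citet{yan24}.

\begin{lemma}\label{lem:reduction}
Let each $f_t$ be convex and $L$-smooth, and let $h_t=g_{t-1}$ with $g_0=0$. If $\sum_{t=1}^T\inner{g_t,w_t-u}\le A+B\sqrt S$ with $B\ge0$, then
\[
\Reg_T(u)\le A+B\norm{g_1}+B\sqrt{V_T(u)}+2LB^2 .
\]
\end{lemma}

\subsection{From a Convex Potential to Optimism}

The second lemma is the usual inequality for optimistic follow-the-regularized-leader, written in terms of potentials.

\begin{lemma}\label{lem:template}
Let $\Phi_1,\dots,\Phi_{T+1}:\R^d\to\R$ be convex and differentiable with $\Phi_1(0)=0$, and let $\eta>0$. If $w_t=\eta\nabla\Phi_t(x_t)$, then
\[
\sum_{t=1}^T\inner{g_t,w_t-u}\le\underbrace{\inner{\theta_{T+1},u}-\eta\Phi_{T+1}(\theta_{T+1})}_{\text{comparator term}}+\eta\sum_{t=1}^T\delta_t,
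\]
where $\delta_t=\Phi_{t+1}(x_t-\Delta_t)-\Phi_t(x_t)+\inner{\nabla\Phi_t(x_t),\Delta_t}$ is the stability term of round $t$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:warmup}. As an example, $\Phi_t=\frac12\norm\cdot^2$ gives optimistic gradient descent, $w_t=\eta x_t$, and the bound $\frac{1}{2\eta}\norm u^2+\frac\eta2S$. This needs no knowledge of $G$, and we can afford its first term. The only obstacle is $\frac\eta2S$. We remove it by shrinking $w_t$ towards zero until $\norm{x_t}$ is large compared with the accumulated hint errors.

\section{Fully-adaptive Bounds via Shrinkage}
\label{sec:main}

\subsection{A Potential with Bounded Curvature}

For a threshold $\lambda\ge1$ and a scale $v>0$, define a shrinkage factor and a potential by
\begin{equation}\label{eq:potential}
\rho_\lambda(z)=
\begin{cases}
e^{z-\lambda}/\lambda, & z\le\lambda,\\[1mm]
1+1/\lambda-\lambda/z, & z\ge\lambda,
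\end{cases}
\qquad\quad
\Phi_\lambda(x,v)=\frac v2\int_0^{\norm x^2/v}\rho_\lambda(z)\,dz .
\end{equation}
At $z=\lambda$ both branches have value $1/\lambda$ and slope $1/\lambda$. Thus $\rho_\lambda$ is positive, increasing and $C^1$, and $\Phi_\lambda$ is $C^2$. Its gradient in $x$ is
\[
\nabla\Phi_\lambda(x,v)=\rho_\lambda(\norm x^2/v)\,x .
\]
The first branch gives the familiar exponential potential. We leave it once its curvature reaches constant order, and continue with a factor of the type used by \citet{js61}. We write $a=\rho_\lambda(0)=e^{-\lambda}/\lambda$. The next two lemmas control the two terms of Lemma~\ref{lem:template}.

\begin{lemma}[Stability term]\label{lem:stability}
The function $\Phi_\lambda(x,v)$ is convex in $x$ and non-increasing in $v$ and in $\lambda$. For all $x,\Delta\in\R^d$,
\[
\Phi_\lambda\big(x-\Delta,\,v+8\norm\Delta^2\big)-\Phi_\lambda(x,v)+\inner{\nabla\Phi_\lambda(x,v),\Delta}\le
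\begin{cases}
\frac32\norm\Delta^2 & \text{always},\\[1mm]
15a\norm\Delta^2 & \text{if }50\lambda\norm\Delta^2\le v .
\end{cases}
\]
\end{lemma}

\begin{lemma}[Comparator term]\label{lem:comparator}
Let $\epsilon,\gamma>0$, $\eta=\epsilon/\gamma$ and $\theta,u\in\R^d$. If $\ell\ge\min\big\{\lambda,\log_+\frac{\norm u^2}{\epsilon^2a}\big\}$, then
\[
\inner{\theta,u}-\eta\Phi_\lambda(\theta,v)\le\norm u\sqrt{\ell v}+\norm u^2/\eta+\epsilon\gamma .
\]
\end{lemma}

The proofs are in Appendices~\ref{app:stability} and~\ref{app:comparator}. Up to constants, Lemma~\ref{lem:stability} says that no round costs more than it would for gradient descent, and that a round with a small error is cheaper by the factor $a$.

\subsection{A Closed-form Algorithm}

Algorithm~\ref{alg:shrink} chooses $v_t$ so that the cheaper case applies unless $\norm{\Delta_t}^2$ is more than twice its previous record. The costs of such exceptional rounds grow geometrically, so they sum to the order of the last one. The threshold $\lambda_t$ grows just fast enough to make the remaining costs summable.

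\begin{algorithm}[t]
\caption{Optimistic Gradient Descent with Shrinkage}
\label{alg:shrink}
\begin{algorithmic}[1]
\State \textbf{Input:} $\epsilon>0$, $\gamma>0$
\State \textbf{Initialize:} $\eta=\epsilon/\gamma$, \ $M_1=\gamma$, \ $b_1=3$
\For{$t=1,2,\dots$}
\State Receive the hint $h_t$ and set $x_t=-h_t-\sum_{s<t}g_s$
\State Set $\lambda_t=\log(b_t\log b_t)$ and $v_t=100\lambda_tM_t^2+8\sum_{s<t}\norm{\Delta_s}^2$
\State Play $w_t=\eta\,\rho_{\lambda_t}\big(\norm{x_t}^2/v_t\big)\,x_t$, observe $g_t$, and set $\Delta_t=g_t-h_t$
\State Set $M_{t+1}=\max\{M_t,\norm{\Delta_t}\}$ and $b_{t+1}=b_t+\norm{\Delta_t}^2/M_{t+1}^2$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Fully-adaptive optimistic regret]\label{thm:optimistic}
For arbitrary gradients and hints, every $T\ge1$ and every $u\in\R^d$, Algorithm~\ref{alg:shrink} satisfies
\[
\sum_{t=1}^T\inner{g_t,w_t-u}\le\norm u\sqrt{8\ell S}+10\ell M\norm u+\frac\gamma\epsilon\norm u^2+31\frac\epsilon\gamma M^2,
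\]
where $M=M_{T+1}$, $b=b_{T+1}\le T+3$, and $\ell=\min\big\{2\log b,\ \log_+\big(2\norm u^2b\log^2(b)/\epsilon^2\big)\big\}$.
\end{theorem}

The proof is in Appendix~\ref{app:optimistic}. Combining it with Lemma~\ref{lem:reduction} gives the main theorem, proved in Appendix~\ref{app:main}.

\begin{theorem}[Fully-adaptive gradient-variation regret]\label{thm:main}
Let each $f_t$ be convex and $L$-smooth. Run Algorithm~\ref{alg:shrink} with any $\epsilon,\gamma>0$ and hints $h_t=g_{t-1}$, where $g_0=0$. Then for every $T\ge1$, $u\in\R^d$ and $G\ge\max_{t\le T}\norm{g_t}$,
\begin{equation}\label{eq:main}
\Reg_T(u)\le O\Big(\norm u\sqrt{V_T(u)\Lambda}+L\norm u^2\Lambda+(G+\gamma)\norm u\Lambda+\frac\gamma\epsilon\norm u^2+\frac\epsilon\gamma G^2+\epsilon\gamma\Big),
\end{equation}
where $\Lambda=\log_+\Big(\frac{\norm u\sqrt T\log(7T)}{\epsilon}\min\big\{1,\frac G\gamma\big\}\Big)$. The algorithm uses none of $u,G,L,T$, and each update is a closed-form expression computed in $O(d)$ time.
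\end{theorem}

\paragraph{Recovering the original statements.} \citet{zhao26} count $\log\log T$ as a constant, so powers of $\log T$ inside a logarithm are omitted from their statements. With the same convention, $\Lambda=O(K)$ for $K=\log_+\frac{\norm uG\sqrt T}{\epsilon\gamma}$. The full version of their main theorem (their Appendix~B.3) bounds the regret by a constant multiple of
\begin{align*}
&\norm u\sqrt{V_T(u)K}+L\norm u^2K+G\norm uK^{3/2}+\frac{\gamma\norm u^2}\epsilon\log_+\frac{\norm u}\epsilon+\frac{\gamma^3\norm u^2}{\epsilon G^2}K\log_+\frac{\gamma\norm u}{\epsilon G}\\
&\qquad+\Big(\frac{\epsilon G^2}\gamma+\frac{\epsilon G^4}{\gamma^3}\Big)\log_+\frac G\gamma+\epsilon G+\epsilon\gamma .
\end{align*}
Each term of Eq.~\eqref{eq:main} other than $\gamma\norm u\Lambda$ is dominated by one of these. The remaining term is covered by the weighted AM--GM inequality, since
\[
\gamma\norm uK=\big(G\norm uK^{3/2}\big)^{1/2}\Big(\frac{\gamma^3\norm u^2K}{\epsilon G^2}\Big)^{1/4}(\epsilon\gamma)^{1/4}.
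\]
Hence Theorem~\ref{thm:main} implies their theorem for all values of the parameters, and the term $\epsilon G^4/\gamma^3$ is not needed. It also gives the bound of their Section~3.1, now without a line search, because $\Lambda=O\big(\log_+(\norm u\sqrt T/\epsilon)\big)$ and $G\norm u\le\frac\gamma\epsilon\norm u^2+\frac\epsilon\gamma G^2$.

\section{Applications}
\label{sec:applications}

The consequences for static regret drawn by \citet{zhao26} carry over by the same arguments. The second one below concerns the stochastically extended adversarial model of \citet{sachs22}. Appendix~\ref{app:applications} gives the proofs.

\begin{corollary}\label{cor:applications}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] Eq.~\eqref{eq:main} remains true with $V_T(u)$ replaced by $LF_T(u)$, where $F_T(u)=\sum_{t=1}^T(f_t(u)-\inf f_t)$.
\item[(ii)] Suppose the $f_t$ are random, while $G$, $L$ and $u$ are deterministic. Let $m_t$ be the conditional mean of $\nabla f_t(u)$ given the past. Then $\E[\Reg_T(u)]$ obeys Eq.~\eqref{eq:main} with $V_T(u)$ replaced by $\sigma^2+\Sigma^2$, where
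\[
\sigma^2=\E\sum_{t=1}^T\norm{\nabla f_t(u)-m_t}^2,\qquad\Sigma^2=\E\sum_{t=2}^T\norm{m_t-m_{t-1}}^2 .
\]
\end{enumerate}
\end{corollary}

For dynamic regret, \citet[Section~4.1]{zhao26} learn a magnitude and a direction separately. The term $G^4$ enters only through the optimistic learner for the magnitude, and Algorithm~\ref{alg:shrink} with $d=1$ can take that role. We do not revisit the analysis of their direction learner.

\section{Conclusion}
\label{sec:conclusion}

Fully-adaptive gradient-variation regret follows from rescaling constant-step optimistic gradient descent. Since the target bound already allows a term $\norm u^2$, the potential need not grow faster than a quadratic. Capping its curvature then makes an unknown gradient scale harmless. Specifying the potential, rather than a regularizer, keeps the update in closed form. We do not know whether a similarly direct argument gives the dynamic regret bound.

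\appendix

\section{Proofs for Section~\ref{sec:warmup}}
\label{app:warmup}

\subsection{Proof of Lemma~\ref{lem:reduction}}

Let $e_t=g_t-\nabla f_t(u)$ and $E=(\sum_{t=1}^T\norm{e_t}^2)^{1/2}$. The function $\varphi=f_t-\inner{g_t,\cdot}$ is convex and $L$-smooth, is minimized at $w_t$, and has $\nabla\varphi(u)=-e_t$. Hence $\varphi(w_t)\le\varphi(u+e_t/L)\le\varphi(u)-\norm{e_t}^2/(2L)$, as in \citet[Theorem~2.1.5]{nesterov18}. Summing over $t$ gives
\[
\Reg_T(u)\le A+B\sqrt S-\frac{E^2}{2L}.
\]
We have $\Delta_1=g_1$, and $\Delta_t=\big(\nabla f_t(u)-\nabla f_{t-1}(u)\big)+e_t-e_{t-1}$ for $t\ge2$. By Minkowski's inequality,
\begin{equation}\label{eq:minkowski}
\sqrt S\le\norm{g_1}+\sqrt{V_T(u)}+2E .
\end{equation}
The lemma follows from $2BE-E^2/(2L)\le2LB^2$. \qed

\subsection{Proof of Lemma~\ref{lem:template}}

Note that $\theta_t=x_t+h_t$ and $\theta_{t+1}=x_t-\Delta_t$. Convexity and the definition of $\delta_t$ give, respectively,
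\[
\inner{\nabla\Phi_t(x_t),h_t}\le\Phi_t(\theta_t)-\Phi_t(x_t),\qquad
\inner{\nabla\Phi_t(x_t),\Delta_t}=\Phi_t(x_t)-\Phi_{t+1}(\theta_{t+1})+\delta_t .
\]
Adding them yields $\inner{g_t,w_t}\le\eta\big(\Phi_t(\theta_t)-\Phi_{t+1}(\theta_{t+1})+\delta_t\big)$. Now sum over $t$, and use $\Phi_1(\theta_1)=0$ and $-\sum_t\inner{g_t,u}=\inner{\theta_{T+1},u}$. \qed

\section{Proofs for Section~\ref{sec:main}}

In the first two proofs $\lambda$ is fixed, and we drop it from $\rho_\lambda$ and $\Phi_\lambda$.

\subsection{Proof of Lemma~\ref{lem:stability}}
\label{app:stability}

\paragraph{Derivatives.} Put $z=\norm x^2/v$ and $\zeta=\zeta(x,v)=\min\{z,\lambda\}$. The Hessian in $x$ is $\rho(z)I+\frac2v\rho'(z)xx^\top$, so its eigenvalues lie between $0$ and $\rho(z)+2z\rho'(z)$. For $z\le\lambda$ this upper bound equals $a(1+2z)e^z$. For $z\ge\lambda$ it equals $1+1/\lambda+\lambda/z\le2+1/\lambda=a(1+2\lambda)e^\lambda$. Therefore
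\begin{equation}\label{eq:hessian}
0\preceq\nabla^2\Phi(x,v)\preceq a(1+2\zeta)e^\zeta I\preceq3I .
\end{equation}
Differentiating in $v$ and integrating by parts,
\begin{equation}\label{eq:dv}
\partial_v\Phi(x,v)=-\frac12\int_0^zs\rho'(s)\,ds\le-\frac a2\int_0^\zeta se^s\,ds\le\min\Big\{0,\ \frac a2(1-\zeta)e^\zeta\Big\}.
\end{equation}
So $\Phi$ is convex in $x$ and non-increasing in $v$. It is non-increasing in $\lambda$ because both branches of $\rho_\lambda(z)$ decrease in $\lambda$, and they agree at $\lambda=z$.

\paragraph{Taylor expansion.} Let $D=\norm\Delta^2$, and let $R$ be the quantity to be bounded. Apply Taylor's theorem in $x$ and then the mean value theorem in $v$. This gives a point $y$ on the segment from $x$ to $x-\Delta$ and a number $v'\in[v,v+8D]$ with
\[
R=\tfrac12\Delta^\top\nabla^2\Phi(y,v)\Delta+8D\,\partial_v\Phi(x-\Delta,v').
\]
By Eqs.~\eqref{eq:hessian} and~\eqref{eq:dv}, $R\le\frac32D$.

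Now suppose $D/v\le1/(50\lambda)$, and let $\xi=\zeta(x-\Delta,v')$. We claim that $\zeta(y,v)\le\xi+\frac12$. This is clear if $\xi=\lambda$. Otherwise $\norm{x-\Delta}^2=\xi v'$, so $\norm y\le\sqrt{\xi v'}+\sqrt D$. Both $D/v$ and $\xi D/v$ are at most $0.02$, and $v'/v\le1+8D/v\le1.16$. Hence
\[
\frac{\norm y^2}v\le\xi\frac{v'}v+2\sqrt{\frac{\xi D}v\cdot\frac{v'}v}+\frac Dv\le(\xi+0.16)+0.31+0.02<\xi+\frac12,
\]
which proves the claim. Using Eqs.~\eqref{eq:hessian} and~\eqref{eq:dv} again, then $\sqrt e\le2$, and then $3-\xi\le e^{2-\xi}$,
\[
R\le aDe^\xi\big(\sqrt e\,(1+\xi)+4(1-\xi)\big)\le2aDe^\xi(3-\xi)\le2e^2aD\le15aD .
\]
This is the second bound. \qed

\subsection{Proof of Lemma~\ref{lem:comparator}}
\label{app:comparator}

The map $s\mapsto\eta s\rho(s^2/v)$ increases continuously from $0$ to $\infty$ on $[0,\infty)$. Let $r$ be the point where it equals $\norm u$. Since $\Phi(\theta,v)=\int_0^{\norm\theta}s\rho(s^2/v)\,ds$,
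\[
\inner{\theta,u}-\eta\Phi(\theta,v)\le\int_0^{\norm\theta}\big(\norm u-\eta s\rho(s^2/v)\big)\,ds\le\norm u\,r .
\]
We may thus assume $\norm ur>\epsilon\gamma$, and it suffices to show $r\le\sqrt{\ell v}+\norm u/\eta$. Put $z=r^2/v$ and $\zeta=\min\{z,\lambda\}$. Then
\[
ae^\zeta=\rho(\zeta)\le\rho(z)=\frac{\norm u}{\eta r}<\frac{\norm u^2}{\epsilon^2},
\]
and so $\zeta\le\ell$. If $z\le\lambda$, then $r=\sqrt{\zeta v}$. If $z>\lambda$, then $\norm u/\eta=r\rho(z)\ge r\big(1-\sqrt{\lambda/z}\big)=r-\sqrt{\zeta v}$. The required bound on $r$ holds in both cases. \qed

\subsection{Proof of Theorem~\ref{thm:optimistic}}
\label{app:optimistic}

Apply Lemma~\ref{lem:template} with $\Phi_t=\Phi_{\lambda_t}(\cdot,v_t)$, and let $a_t=e^{-\lambda_t}/\lambda_t$. Since $b_t\ge3$,
\begin{equation}\label{eq:schedule}
1\le\log b_t\le\lambda_t\le2\log b_t,\qquad b_t\log^2b_t\le1/a_t\le2b_t\log^2b_t .
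\end{equation}

\paragraph{Stability terms.} We have $\lambda_{t+1}\ge\lambda_t$ and $v_{t+1}\ge v_t+8\norm{\Delta_t}^2$, so by monotonicity the bounds of Lemma~\ref{lem:stability} apply to $\delta_t$. If $\norm{\Delta_t}^2\le2M_t^2$, then $50\lambda_t\norm{\Delta_t}^2\le v_t$ and $\delta_t\le15a_t\norm{\Delta_t}^2$. Otherwise $M_{t+1}^2=\norm{\Delta_t}^2>2M_t^2$ and $\delta_t\le\frac32\norm{\Delta_t}^2\le3(M_{t+1}^2-M_t^2)$. As $\norm{\Delta_t}^2\le M^2(b_{t+1}-b_t)$,
\[
\sum_{t=1}^T\delta_t\le3M^2+15M^2\sum_{t=1}^T\frac{b_{t+1}-b_t}{b_t\log^2b_t}\le3M^2+15M^2\int_2^\infty\frac{ds}{s\log^2s}=\Big(3+\frac{15}{\log2}\Big)M^2\le25M^2 .
\]
Here the $t$-th summand is at most the integral over $[b_t-1,b_{t+1}-1]$, because $b_{t+1}-1\le b_t$.

\paragraph{Comparator term.} Write $\lambda=\lambda_{T+1}$, so that $v_{T+1}=8S+100\lambda M^2$. By Eq.~\eqref{eq:schedule}, the number $\ell$ of the theorem is admissible in Lemma~\ref{lem:comparator}. Since $10\sqrt{\ell\lambda}\le5(\ell+\lambda)$, the comparator term is at most
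\[
\norm u\sqrt{8\ell S}+5M\norm u(\ell+\lambda)+\norm u^2/\eta+\epsilon\gamma .
\]
Next, $\norm u\lambda\le\norm u\ell+\epsilon$. This is clear if $u=0$ or $\ell=2\log b$. Otherwise, using $e^\lambda=b\log b$ and $2\log y\le y$,
\[
\ell\ge\log\frac{\norm u^2e^\lambda}{\epsilon^2}=\lambda-2\log\frac\epsilon{\norm u}\ge\lambda-\frac\epsilon{\norm u}.
\]
Altogether, the linearized regret is at most
\[
\norm u\sqrt{8\ell S}+10\ell M\norm u+\norm u^2/\eta+5\epsilon M+\epsilon\gamma+25\eta M^2 .
\]
Finally, $M\ge\gamma$ gives $\epsilon\gamma\le\epsilon M\le\eta M^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Apply Lemma~\ref{lem:reduction} to Theorem~\ref{thm:optimistic} with $B=\norm u\sqrt{8\ell}$. Since $\norm{g_1}=\norm{\Delta_1}\le M$ and $\ell\ge1$,
\[
\Reg_T(u)\le\norm u\sqrt{8\ell V_T(u)}+16\ell L\norm u^2+13\ell M\norm u+\frac\gamma\epsilon\norm u^2+31\frac\epsilon\gamma M^2 .
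\]
As $\norm{\Delta_t}\le2G$, we have $M\le\max\{\gamma,2G\}$ and $b\le3+4N$, where $N=T\min\{1,G^2/\gamma^2\}$. If $N<1$, then $\ell\le2\log7\le5\Lambda$. If $N\ge1$, then $b\le7N\le7T$ and $\ell\le\log14+2\Lambda\le5\Lambda$. This proves Eq.~\eqref{eq:main}. Keeping the two sums in Algorithm~\ref{alg:shrink} as running totals makes each round cost $O(d)$. \qed

\section{Proofs for Section~\ref{sec:applications}}
\label{app:applications}

\begin{proof}[Proof of Corollary~\ref{cor:applications}]
(i) A gradient step with step size $1/L$ from $u$ shows that $\norm{\nabla f_t(u)}^2\le2L(f_t(u)-\inf f_t)$. By Minkowski's inequality, $\sqrt S\le2(\sum_t\norm{g_t}^2)^{1/2}\le\sqrt{8LF_T(u)}+2E$. Use this in place of Eq.~\eqref{eq:minkowski}.

(ii) Write $\nabla f_t(u)-\nabla f_{t-1}(u)=(\nabla f_t(u)-m_t)+(m_t-m_{t-1})+(m_{t-1}-\nabla f_{t-1}(u))$. This gives $\E[V_T(u)]\le6\sigma^2+3\Sigma^2$. Take expectations in Eq.~\eqref{eq:main}, where $\Lambda$ is deterministic, and apply Jensen's inequality.
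\end{proof}

\end{document}
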